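# A sharp tractability threshold for mass-covering variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the Rényi divergence of order $\alpha>1$ from a strongly log-concave target can be minimized over Gaussians in polynomial time. The answer depends on the condition number $K$. If $K\le\alpha/(\alpha-1)$, a stochastic gradient method reaches the optimum to any accuracy. Above this threshold, the same method comes within $dE_\alpha(K)$ of the optimum in dimension $d$, for an explicit function $E_\alpha$. Every black-box algorithm needs exponentially many queries to improve this constant. The transition also occurs in standard Bayesian models. With a Gaussian prior, the problem is tractable for logistic regression at every condition number, but it is NP-hard for probit regression as soon as $K$ exceeds the threshold.

## 1 Introduction

Variational inference (VI) replaces a posterior density $p$ by the closest member $q$ of a simple family, often the Gaussians. The usual objective $\mathrm{KL}(q\|p)$ tends to underestimate the spread of $p$. A well-known alternative is a *mass-covering* objective: the $\alpha$-divergence, or equivalently the Rényi divergence, of order $\alpha>1$ [7, 15, 18]. For $\alpha=2$ this is the $\chi^2$-divergence. Its minimizer is the proposal whose importance weights have the least variance [23], and its value yields error bounds for posterior summaries [14].

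These objectives have been hard to optimize. Geffner and Domke [10] proved that the standard unbiased gradient estimators have exponentially small signal-to-noise ratio in high dimension, even for Gaussian targets. They also observed that biased estimators often fail to minimize the intended divergence [11]. They suggested that a general-purpose algorithm based on the available unbiased estimators may be unachievable. Their analysis concerns particular estimators, so it leaves open whether the difficulty lies in the estimators or in the problem.

We answer this question for smooth, strongly log-concave targets and every $\alpha>1$. Up to condition number $\alpha/(\alpha-1)$, a different estimator removes the difficulty. Beyond that value no black-box method can remove it, and we find the exact leading-order error that must be accepted. For example, when $K\le2$, the second moment of the importance weights can be minimized to within a factor $1+\epsilon$ in polynomial time. When $K>2$, the best factor attainable with subexponentially many queries is
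$$\left(\frac{K}{2\sqrt{K-1}}\right)^{(1+o(1))d}.$$
We also prove NP-hardness above the same threshold for probit regression, one of the models on which $\chi^2$-VI was first demonstrated [7].

### 1.1 Related works

#### 1.1.1 Convergence guarantees

Gaussian VI with $\mathrm{KL}(q\|p)$ has polynomial guarantees at every condition number [8, 17]. For $\alpha=2$, Ryu and Boyd [23] showed that the objective is convex in the natural parameters of an exponential family, and Akyildiz and Míguez [2] derived convergence rates. The constants in these analyses involve moments of importance weights, which can be exponential in $d$.

Guilmeau, Chouzenoux and Elvira [12] express the Rényi gradient through a geometric average of $p$ and $q$. They obtain geometric rates when the target belongs to the variational family or $\alpha=1$. We use their gradient formula and the convexity observed in [23], and we sample the geometric average by a Markov chain, as [21] does for $\alpha=1$. Recent work [19] studies the statistical properties of minimizers and still describes these objectives as difficult to optimize. We know of no earlier guarantee polynomial in $d$ for $\alpha>1$ on the classes studied here.

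#### 1.1.2 Tails and lower bounds

Pitt et al. [22] give a matrix condition for Gaussian proposals to have finite weight moments in latent Gaussian models, and they modify proposals to enforce it. Our algorithm imposes a constraint of the same form. What we add is its exact worst-case cost, and a proof that this cost is unavoidable.

Hiding a perturbation in an exponentially small region is a familiar way to prove lower bounds for non-log-concave sampling [13]. Our hard targets are well conditioned and easy to sample. Our NP-hardness proof uses the copositive form [6] of the Motzkin–Straus theorem [20] and the skew-normal structure of probit posteriors [9].

## 2 Mass-covering variational inference

Fix $\alpha>1$ and set
$$\beta=\alpha-1,\qquad K_\alpha=\alpha/\beta .$$
Let $p=e^{-V}/Z$ be a density on $\mathbb R^d$, and let $q_{m,\Lambda}=N(m,\Lambda^{-1})$ for $\Lambda\succ0$. The objective is the Rényi divergence
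$$D(q)=\frac1\beta\log\int p^\alpha q^{-\beta}\,dx\in[0,\infty].$$
We write $D(m,\Lambda)=D(q_{m,\Lambda})$, and $D^*$ for the infimum over all Gaussians. Jensen's inequality gives $D(q)\ge \mathrm{KL}(p\|q)$. The $\alpha$-divergence is $(e^{\beta D}-1)/(\alpha\beta)$, so it has the same minimizers. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm.

**Problem 2.1 (Black-box VI).** Let $V\in C^2(\mathbb R^d)$ satisfy
$$I\preceq\nabla^2V\preceq KI,\qquad |\nabla V(0)|\le\sqrt d .$$
Given $K$ and query access to $V$ and $\nabla V$, find a Gaussian $q$ with small *error* $D(q)-D^*$.

The normalization $Z$ is unknown. Since $D$ is invariant under affine changes of variables, any target of condition number $K$ takes this form after rescaling and moving the origin to an approximate mode. Gradient descent finds such a point at a linear rate.

### 2.1 Gradient estimation from the tilted density

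We use the natural parameters $\theta=(b,\Lambda)$, scaled so that
$$q_\theta(x)=e^{\langle\theta,T(x)\rangle-A(\theta)},\qquad T(x)=\big(\sqrt d\,x,\,-\tfrac12xx^\top\big),\qquad m=\sqrt d\,\Lambda^{-1}b .$$
When $D(q_\theta)<\infty$, define the *tilted density* $r_\theta\propto p^\alpha q_\theta^{-\beta}$ and the estimator
$$G(\theta,X)=\mathbb E_{q_\theta}T-T(X),\qquad X\sim r_\theta. \tag{1}$$
The first term is known in closed form.

The mean of $G$ is the gradient of the $\alpha$-divergence multiplied by the unknown positive number $\alpha e^{-\beta D}$. In the terminology of Abrahamsen et al. [1], $G$ is *directionally unbiased*. Giving up this scalar removes all importance weights from the estimator. In exchange we must sample $r_\theta$, which need not be log-concave even though $p$ is. It is guaranteed to be log-concave when $\Lambda\preceq K_\alpha I$.

## 3 Bayesian binary regression

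We also consider explicitly given targets. Let $\Psi$ be either the logistic link $1/(1+e^{-t})$ or the probit link $\Phi$, the standard normal distribution function.

**Problem 3.1 (Binary regression).** Given a prior $N(m_0,\Sigma_0)$ and signed covariates $a_1,\dots,a_n\in\mathbb R^d$, find a Gaussian with small error for
$$p(x)\propto N(x;m_0,\Sigma_0)\prod_i\Psi(a_i\cdot x).$$

Both links satisfy $0\le-(\log\Psi)''\le1$. After whitening the prior and recentering, this is therefore an instance of Problem 2.1 with
$$K=1+\Big\|\Sigma_0^{1/2}\Big(\sum_ia_ia_i^\top\Big)\Sigma_0^{1/2}\Big\|. \tag{2}$$
Taking the $a_i$ to be the coordinate vectors gives Gaussian process classification.

## 4 Theoretical results

### 4.1 Convergence result

For $0<\lambda<\alpha K/\beta$, the Rényi divergence from $N(0,1/K)$ to $N(0,1/\lambda)$ is
$$e_K(\lambda)=\frac1{2\beta}\log\frac{K^\alpha}{\lambda^{\beta}(\alpha K-\beta\lambda)} .$$
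This function is convex and has minimum $0$ at $\lambda=K$. Define $E_\alpha(K)=e_K(\min\{K,K_\alpha\})$, that is,
$$E_\alpha(K)=\begin{cases}0,&K\le K_\alpha,\\[2pt] \dfrac1{2\beta}\log\dfrac{\beta^\beta K^\alpha}{\alpha^\alpha(K-1)},&K>K_\alpha.\end{cases}$$

The following lemma bounds the cost of restricting the precision matrix.

**Lemma 4.1.** *Let $D(m,\Lambda)<\infty$ and $0<\lambda\le K$. Obtain $\Lambda'$ from $\Lambda$ by replacing every eigenvalue above $\lambda$ with $\lambda$. Then*
$$D(m,\Lambda')\le D(m,\Lambda)+d\,e_K(\lambda).$$

For an accuracy $0<\epsilon\le\min\{1,\log K_\alpha\}$, set
$$\kappa=\min\{K,K_\alpha e^{-\epsilon/d}\},\qquad \gamma=\alpha-\beta\kappa,\qquad \Theta=\{(b,\Lambda):|b|\le2\kappa,\ I\preceq\Lambda\preceq\kappa I\}.$$
Then $1\le\kappa<K_\alpha$ and $\max\{\alpha-\beta K,\ \epsilon/(2d)\}\le\gamma\le1$. For $\theta\in\Theta$, the Hessian of $-\log r_\theta$ lies between $\gamma I$ and $\alpha KI$. Below, $C_\alpha$ denotes constants that depend only on $\alpha$.

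**Lemma 4.2.** *On $\Theta$, the function $\theta\mapsto D(q_\theta)$ is $\nu$-strongly convex with $\nu=1/(18\kappa^4)$, and*
$$\mathbb E\,G(\theta,X)=\nabla_\theta D(q_\theta),\qquad \mathbb E|G(\theta,X)|^2\le C_\alpha d^2/\gamma^4 .$$

Both lemmas are proved in Appendix A. They lead to the following algorithm. The projection $\Pi_\Theta$ rescales $b$ and clips the eigenvalues of $\Lambda$.

> **Algorithm 1** (Tilted stochastic gradient descent)
>
> 1. Set $\theta_1=(0,I)$.
> 2. For $t=1,\dots,N$:
>    - Draw $X_t$ from $r_{\theta_t}$ with total variation error at most $1/(6N)$.
>    - Set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\tfrac{2}{\nu(t+1)}G(\theta_t,X_t)\big)$.
> 3. Output $q_{\bar\theta}$, where $\bar\theta=\frac{2}{N(N+1)}\sum_{t=1}^Nt\,\theta_t$.

We obtain a stronger guarantee for targets whose tails are governed by a Gaussian prior.

**Condition 4.3.** $V(x)=|x|^2/2+o(|x|^2)$ as $|x|\to\infty$.

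**Theorem 4.4.** *For $N=\lceil C_\alpha d^2/(\gamma^4\epsilon)\rceil$, the output of Algorithm 1 on Problem 2.1 satisfies, with probability at least $2/3$,*
$$D(q_{\bar\theta})-D^*\le d\,E_\alpha(K)+\epsilon .$$
*Under Condition 4.3, the term $dE_\alpha(K)$ can be omitted for every $K$. The algorithm makes $\widetilde O\big(Kd^{5/2}/(\gamma^5\epsilon)\big)$ queries and runs in time polynomial in $d$, $K$ and $1/\epsilon$.*

The proof is in Appendix B. Here $\widetilde O$ hides logarithmic factors and the dependence on $\alpha$.

**Corollary 4.5.** *For Problem 2.1:*

- *If $K<K_\alpha$ is fixed, error $\epsilon$ is attained with $\widetilde O(d^{5/2}/\epsilon)$ queries.*
- *If $K=K_\alpha$, error $\epsilon$ is attained in polynomial time.*
- *If $K\le K_\alpha+(\alpha d)^{-1/2}$, error $1$ is attained in polynomial time.*

The last item follows because, for $K\ge K_\alpha$,
$$E_\alpha(K)=\frac12\int_{K_\alpha}^K\frac{\alpha(K-\lambda)}{\lambda(\alpha K-\beta\lambda)}\,d\lambda\le\frac\alpha4(K-K_\alpha)^2 .$$

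### 4.2 A matching lower bound

The constant $E_\alpha(K)$ cannot be improved, even with much stronger access to the target.

**Theorem 4.6.** *Let $K>K_\alpha$ and $0<\omega<E_\alpha(K)$. There is $c>0$ such that the following holds for all large $d$. Consider any randomized algorithm that receives at most $e^{cd}$ independent samples from $p$ and makes at most $e^{cd}$ adaptive queries to $V$ and its derivatives of all orders. On some smooth instance of Problem 2.1, its error exceeds $(E_\alpha(K)-\omega)d$ with probability greater than $1/3$.*

We prove this in Appendix C. The hard potentials all equal one known quadratic outside a ball of radius $O(\sqrt d)$, so the difficulty does not come from unknown behavior at infinity.

**Remark 4.7.** Theorems 4.4 and 4.6 also hold for the mean-field Gaussian family, with $\Theta$ restricted to diagonal $\Lambda$. The modifications of $\Lambda$ in the upper bound preserve diagonality, and the comparison Gaussians in the lower bound are isotropic.

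### 4.3 Logistic and probit regression

The logistic loss grows at most linearly, so Condition 4.3 holds.

**Corollary 4.8.** *With the logistic link, Problem 3.1 can be solved to error $\epsilon$ in time polynomial in the input size, $K$ and $1/\epsilon$.*

The probit loss is quadratic on one side and flat on the other. This changes the complexity.

**Theorem 4.9.** *Fix a rational $\alpha>1$ and $0<\omega<1/2$. With the probit link and rational input, each of the following versions of Problem 3.1 is NP-hard.*

1. *Attaining error $d^{1-\omega}$ on instances with $K\le K_0$, for any fixed $K_0>K_\alpha$.*
2. *Attaining error $1$ on instances with $K\le K_\alpha+d^{-1/2+\omega}$.*

*Estimating $D^*$ to the same additive accuracy is also NP-hard. These statements hold already for Gaussian process classification.*

The proof is in Appendix D. Together with Corollary 4.5, it shows that at constant error the transition occurs at distance $d^{-1/2+o(1)}$ from $K_\alpha$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

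## 5 Conclusion

For every $\alpha>1$ and every fixed $K$, the smallest worst-case error attainable with subexponentially many queries is $(E_\alpha(K)+o(1))d$. Mass-covering Gaussian VI is therefore solvable to arbitrary accuracy on the whole class exactly when $K\le\alpha/(\alpha-1)$.

The exact constant is established in the query model. For probit regression we prove hardness only up to error $d^{1-\omega}$, and the reduction uses a prior with nonzero mean. We have not optimized the polynomial running times. Finally, the results concern computation rather than the quality of the optimal Gaussian. In logistic regression, for example, every Gaussian with finite divergence has covariance at least $\Sigma_0/K_\alpha$. This makes the corresponding question for heavy-tailed variational families a natural next step.

## Appendix A. Proofs of the clipping and gradient lemmas

*Proof of Lemma 4.1.* Fix $m$ and define
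$$W(y)=\tfrac K2|y|^2-V(m+y),\qquad P_\Lambda=\alpha KI-\beta\Lambda .$$
The function $W$ is convex. At the point $m+y$, the integrand $p^\alpha q_{m,\Lambda}^{-\beta}$ is proportional to $\exp(\alpha W(y)-y^\top P_\Lambda y/2)$. Since $W$ has an affine lower bound, integrability forces $P_\Lambda\succ0$.

Let $Y_\Lambda\sim N(0,P_\Lambda^{-1})$, and let $\lambda_i$ be the eigenvalues of $\Lambda$. Collecting the normalizing constants gives
$$D(m,\Lambda)=\sum_{i=1}^de_K(\lambda_i)+\frac1\beta\log\mathbb E\,e^{\alpha W(Y_\Lambda)}+\frac\alpha\beta\log\frac{(2\pi/K)^{d/2}}{Z}. \tag{3}$$

Since $\Lambda'\preceq\Lambda$, we have $P_{\Lambda'}^{-1}\preceq P_\Lambda^{-1}$. Hence $Y_\Lambda$ is distributed as $Y_{\Lambda'}$ plus an independent centered Gaussian. The function $e^{\alpha W}$ is convex, so by Jensen's inequality the second term of (3) does not increase when $\Lambda$ is replaced by $\Lambda'$. Each clipped eigenvalue changes the first term by $e_K(\lambda)-e_K(\lambda_i)\le e_K(\lambda)$. ∎

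We next record a moment bound. Suppose $X$ has density proportional to $e^{-U}$, where $\nabla^2U$ is bounded and $\nabla^2U\succeq\mu I$ with $\mu>0$. Then
$$(\mathbb E|X|^4)^{1/4}\le\sqrt{(d+2)/\mu}+|\nabla U(0)|/\mu . \tag{4}$$
Indeed, integration by parts gives $\mathbb E[|X|^2X\cdot\nabla U(X)]=(d+2)\mathbb E|X|^2$. Also $x\cdot\nabla U(x)\ge\mu|x|^2-|\nabla U(0)||x|$. By Hölder's inequality, $s=(\mathbb E|X|^4)^{1/4}$ satisfies $\mu s^2\le d+2+|\nabla U(0)|s$, which implies (4).

*Proof of Lemma 4.2.* We have
$$D(q_\theta)=A(\theta)+\frac1\beta\log\int p^\alpha e^{-\beta\langle\theta,T\rangle}dx .$$
This is finite and smooth wherever $0\prec\Lambda\prec K_\alpha I$. Differentiating gives
$$\nabla_\theta D=\mathbb E_{q_\theta}T-\mathbb E_{r_\theta}T,\qquad \nabla_\theta^2D=\mathrm{Cov}_{q_\theta}T+\beta\,\mathrm{Cov}_{r_\theta}T .$$
The first identity is the claim about $\mathbb EG$.

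For strong convexity, take a direction $(u,B)$ with $B$ symmetric, and put $u'=u-Bm/\sqrt d$. The variance formula for a Gaussian quadratic gives
$$\mathrm{Var}_{q_\theta}\langle(u,B),T\rangle=d\,u'^\top\Lambda^{-1}u'+\tfrac12\mathrm{tr}(B\Lambda^{-1}B\Lambda^{-1})\ge\frac{|u'|^2+|B|^2}{2\kappa^2}.$$
On $\Theta$ we have $|m|\le2\kappa\sqrt d$, so $|u|^2+|B|^2\le9\kappa^2(|u'|^2+|B|^2)$. This proves $\nabla_\theta^2D\succeq\nu I$.

For the second moment, the potential $U=\alpha V+\beta\langle\theta,T\rangle$ of $r_\theta$ satisfies $\nabla^2U\succeq\gamma I$ and $|\nabla U(0)|\le(\alpha+2\beta\kappa)\sqrt d\le3\alpha\sqrt d$. By (4), $\mathbb E|X|^4\le(5\alpha)^4d^2/\gamma^4$. The bound on $\mathbb E|G|^2$ now follows from $|T(x)|^2=d|x|^2+|x|^4/4$ and $|\mathbb E_{q_\theta}T|^2\le C_\alpha d^2$. ∎

## Appendix B. Proof of Theorem 4.4

We first show that $\Theta$ contains a good Gaussian.

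**Lemma B.1.** *We have $\min_{\theta\in\Theta}D(q_\theta)\le D^*+dE_\alpha(K)+\epsilon/2$. Under Condition 4.3, the term $dE_\alpha(K)$ can be omitted.*

*Proof.* Take any $(m,\Lambda)$ with finite divergence, and put $\bar K=\min\{K,K_\alpha\}$. By Lemma 4.1, we can arrange $\Lambda\preceq\bar KI$ at cost at most $dE_\alpha(K)$.

Under Condition 4.3 this step is free. If $K\le K_\alpha$, its cost is zero. If $K>K_\alpha$, there is nothing to clip: were $\beta x^\top\Lambda x>\alpha|x|^2$ for some $x$, the integrand $p^\alpha q^{-\beta}$ would tend to infinity on an open cone.

Next multiply $\Lambda$ by $s=\kappa/\bar K\in[e^{-\epsilon/d},1]$. Since $q_{m,s\Lambda}\ge s^{d/2}q_{m,\Lambda}$ pointwise, this costs at most $\epsilon/2$. It remains to show that the minimum of $D$ over $\{m\in\mathbb R^d,\ 0\prec\Lambda\preceq\kappa I\}$ is attained in $\Theta$.

On this set $D$ is smooth. It is bounded below by $\mathrm{KL}(p\|q_{m,\Lambda})$, which has compact sublevel sets. So a minimizer $(m,\Lambda)$ exists. With $r$ its tilted density,
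$$\nabla_mD=\Lambda(m-\mathbb E_rX),\qquad \nabla_\Lambda D=\tfrac12\big(\mathbb E_r(X-m)(X-m)^\top-\Lambda^{-1}\big).$$
The mean is unconstrained, and shrinking $\Lambda$ by a scalar is feasible. Therefore
$$\mathbb E_rX=m,\qquad \mathrm{tr}(\Lambda\,\mathrm{Cov}_rX)\le d. \tag{5}$$

Let $v$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda<\kappa$. Adding a small positive multiple of $vv^\top$ is feasible, so $\mathrm{Var}_r(v\cdot X)\ge1/\lambda$. The Brascamp–Lieb inequality [5] states that a density $e^{-U}$ with $\nabla^2U\succeq H\succ0$ has covariance at most $H^{-1}$. Taking $H=\alpha I-\beta\Lambda$ gives $1/\lambda\le1/(\alpha-\beta\lambda)$, so $\lambda\ge1$. Since also $\kappa\ge1$, we conclude that $\Lambda\succeq I$.

Finally, integration by parts and (5) give
$$\alpha\,\mathbb E_r[X\cdot\nabla V(X)]=d+\beta\,\mathrm{tr}(\Lambda\,\mathrm{Cov}_rX)\le\alpha d .$$
As $x\cdot\nabla V(x)\ge|x|^2+x\cdot\nabla V(0)$, it follows that $|m|^2-\sqrt d\,|m|\le d$. Hence $|m|\le2\sqrt d$ and $|b|=|\Lambda m|/\sqrt d\le2\kappa$. ∎

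*Proof of Theorem 4.4.* Suppose first that the samples are exact. We follow the averaging argument of [16]. Let $\theta^\circ$ minimize $D$ on $\Theta$, let $\Gamma$ be the second-moment bound of Lemma 4.2, and put $\rho_t=\mathbb E|\theta_t-\theta^\circ|^2$. Nonexpansiveness of the projection and strong convexity give
$$\mathbb E D(q_{\theta_t})-D(q_{\theta^\circ})\le\frac{\Gamma}{\nu(t+1)}+\frac\nu4\big((t-1)\rho_t-(t+1)\rho_{t+1}\big).$$
Multiplying by $t$ and summing makes the last term telescope. By convexity,
$$\mathbb ED(q_{\bar\theta})-D(q_{\theta^\circ})\le\frac{2\Gamma}{\nu(N+1)} .$$
For $N\ge24\Gamma/(\nu\epsilon)$, Markov's inequality shows that the gap exceeds $\epsilon/2$ with probability at most $1/6$. The run with approximate samples can be coupled to the exact run so that they differ with probability at most $1/6$. Lemma B.1 now gives the error bound.

For the cost we use the following result of [3]. Suppose $\mu I\preceq\nabla^2U\preceq\mu'I$ and the minimizer of $U$ is known. Then a sample within total variation $\delta$ of the density proportional to $e^{-U}$ can be generated with $\widetilde O(\sqrt d\,\mu'/\mu)$ first-order queries, with polylogarithmic dependence on $1/\delta$.

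An approximate minimizer suffices. Gradient descent finds $\hat x$ with $|\nabla U(\hat x)|\le\delta\sqrt\mu$ in $\widetilde O(\mu'/\mu)$ steps. This point exactly minimizes $U(x)-\nabla U(\hat x)\cdot x$. By the log-Sobolev and Pinsker inequalities, this change of potential moves the density by at most $\delta$ in total variation.

Taking $\mu=\gamma$, $\mu'=\alpha K$ and $\delta=1/(12N)$, each of the $N$ iterations costs $\widetilde O(K\sqrt d/\gamma)$ queries and polynomially many arithmetic operations. ∎

## Appendix C. Proof of Theorem 4.6

We start from a Gaussian of curvature close to $K$ and lower its curvature to about $1$ in a hidden direction. An algorithm that cannot find this direction must widen its output in typical directions. On the unperturbed Gaussian, this widening costs about $dE_\alpha(K)$.

**The targets.** Fix a smooth $\sigma$ with $\sigma=0$ on $(-\infty,1]$, $0\le\sigma''\le1$, and $\sigma''=1$ on $[2,\infty)$. Then
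$$0\le\sigma'(u)\le u_+,\qquad \tfrac12(u-2)_+^2\le\sigma(u)\le\tfrac12u_+^2 .$$
Fix also a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a unit vector $v$ and constants $\delta\in(0,1)$, $R\ge1$, define
$$f_v(x)=\sigma(v\cdot x-\delta|x|),\qquad \chi(x)=\zeta\Big(\delta\log\frac{|x|}{2R\sqrt d}\Big),\qquad h_v=\chi f_v .$$
The function $h_v$ is smooth. It vanishes near the origin, outside the cone $\mathcal C_v=\{v\cdot x\ge\delta|x|\}$, and outside the ball of radius $2Re^{1/\delta}\sqrt d$.

With $\hat x=x/|x|$, we have
$$\nabla^2f_v=\sigma''\,(v-\delta\hat x)(v-\delta\hat x)^\top-\frac{\delta\sigma'}{|x|}(I-\hat x\hat x^\top).$$
Thus $-\delta I\preceq\nabla^2f_v\preceq(1+\delta)^2I$. Moreover $|f_v|\le|x|^2/2$, $|\nabla f_v|\le2|x|$, $|\nabla\chi|=O(\delta/|x|)$ and $\|\nabla^2\chi\|=O(\delta/|x|^2)$. By the product rule, there is an absolute constant $C_0$ such that
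$$-C_0\delta I\preceq\nabla^2h_v\preceq(1+C_0\delta)I .$$

Put $L=K(1-C_0\delta)$ and $a=(L-1)/(1+C_0\delta)$, with $\delta$ small enough that $L>1$. The potentials
$$V_0(x)=\tfrac L2|x|^2,\qquad V_v=V_0-a\,h_v$$
have Hessians between $I$ and $KI$, and their values and gradients vanish at $0$. They are therefore instances of Problem 2.1. Write $p_0,p_v$ for their densities, $Z_0,Z_v$ for the normalizations and $D_0,D_v$ for the objectives. We have $D_0^*=0$. Since $|x|^2/2\le V_v\le K|x|^2/2$, we also have $p_v\le K^{d/2}q_{0,I}$, so $D_v^*\le\frac d2\log K$.

Let $E=E_\alpha(K)$ and $\kappa_\delta=K_\alpha\big(L-a(1-\delta)^2\big)$. As $\delta\to0$, we have $L\to K$ and $\kappa_\delta\to K_\alpha$. Fix $\delta$ so small that
$$\kappa_\delta+2\delta<L,\qquad e_L(\kappa_\delta+2\delta)>E-\omega. \tag{6}$$

**Lemma C.1.** *For a sufficiently large constant $R$, the following holds. If $D_0(m,\Lambda)\le(E-\omega)d$ and $v$ is uniform on the sphere, then $D_v(m,\Lambda)-D_v^*>Ed$ with probability $1-O(1/d)$, uniformly in $(m,\Lambda)$.*

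*Proof.* In this proof $C$ denotes constants independent of $d$ and $R$. Finiteness of $D_0$ gives $\|\Lambda\|<K_\alpha L$. Also $m^\top\Lambda m\le2\,\mathrm{KL}(p_0\|q_{m,\Lambda})\le2Ed$.

The function $D_0$ is convex and even in $m$. Using (3) with $L$ in place of $K$, and then Jensen's inequality, we get
$$D_0(m,\Lambda)\ge D_0(0,\Lambda)=\sum_ie_L(\lambda_i)\ge d\,e_L(\mathrm{tr}\Lambda/d).$$
Since $e_L$ decreases on $(0,L]$, (6) forces $\mathrm{tr}\Lambda/d>\kappa_\delta+2\delta$. The variable $v^\top\Lambda v$ has mean $\mathrm{tr}\Lambda/d$ and variance at most $2\|\Lambda\|^2/d$. By Chebyshev's inequality, with probability $1-O(1/d)$,
$$v^\top\Lambda v\ge\kappa_\delta+\delta. \tag{7}$$

Consider the ball of radius $\sqrt d$ centered at $R\sqrt d\,v$. Its volume is at least $1$. On this ball $\chi=1$ and $v\cdot x-\delta|x|-2\ge((1-\delta)R-4)\sqrt d$. Using $Z_v\le(2\pi)^{d/2}$ and the bounds on $\Lambda$ and $m$, we find that throughout the ball
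$$\log p_v(x)\ge-\frac{R^2d}2\big(L-a(1-\delta)^2\big)-CRd,\qquad -\log q_{m,\Lambda}(x)\ge\frac{R^2d}2\,v^\top\Lambda v-CRd .$$
Integrating $p_v^\alpha q_{m,\Lambda}^{-\beta}$ over the ball and applying (7) yields
$$D_v(m,\Lambda)\ge\big(\delta R^2/2-CR\big)d .$$
Choose $R$ so that the coefficient exceeds $E+\frac12\log K$. ∎

*Proof of Theorem 4.6.* A spherical cap $\{u:u_1\ge s\}$ with $0\le s<1$ has normalized measure at most $e^{-s^2d/2}$ [4]. So any fixed nonzero query lies in $\mathcal C_v$ with probability at most $e^{-\delta^2d/2}$. Outside $\mathcal C_v$, and at the origin, $V_0$ and $V_v$ give identical answers.

To compare samples, note that $0\le h_v(x)\le(v\cdot x)^2/2$ and $L-a\ge1$. Hence
$$0\le\frac{Z_v}{Z_0}-1\le\frac1{Z_0}\int_{\mathcal C_v}e^{-L|x|^2/2+a(v\cdot x)^2/2}dx\le\sqrt K\,e^{-\delta^2d/(2K)} .$$
For the last step, rescale the coordinate along $v$ by $\sqrt{L-a}$ and the other coordinates by $\sqrt L$. This maps $\mathcal C_v$ into $\{v\cdot z\ge\delta|z|/\sqrt K\}$, to which the cap bound applies. Since $p_v\ge(Z_0/Z_v)p_0$, the same quantity bounds the total variation distance between $p_0$ and $p_v$.

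Take $c=\delta^2/(4K)$ and draw $v$ uniformly. The run of the algorithm on $V_0$ is independent of $v$. By a union bound over its queries and samples, it can be coupled to the run on $V_v$ so that the outputs agree with probability $1-o(1)$.

If the algorithm attains error $(E-\omega)d$ on $V_0$ with probability less than $2/3$, we are done. Otherwise, Lemma C.1 shows that it fails on $V_v$ with probability at least $2/3-o(1)$, averaged over $v$. Some fixed $v$ then proves the theorem. ∎

## Appendix D. Proof of Theorem 4.9

We construct a probit posterior that is very close to a known Gaussian. The Rényi divergence to that Gaussian is either negligible or infinite, depending on the independence number of a graph.

We need some facts about
$$\psi(t)=\log\int_0^\infty e^{tz-z^2/2}dz=\tfrac12t^2+\log\big(\sqrt{2\pi}\,\Phi(t)\big).$$
The derivatives $\psi'$ and $\psi''$ are the mean and variance of $N(t,1)$ conditioned to be positive. So $\psi'>0$ and $0<\psi''\le1$. The classical Mills ratio bounds state that
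$$\frac{|t|}{1+t^2}\le e^{\psi(t)}\le\frac1{|t|}\qquad(t<0). \tag{8}$$
For all $t$ we have $e^{\psi(t)}\le3e^{t_+^2/2}$ and $\psi(t)=t_+^2/2+O(\log(2+|t|))$. Since $\psi'=t+e^{-\psi}$, (8) gives $\psi'(t)\le1/|t|$ for $t<0$. Since $\psi'(0)<1$, we also have $\psi'(t)\le1+t_+$. Treating $y\le R/2$ and $y>R/2$ separately, we obtain
$$0<\psi'(y-R)\le2(1+y^2)/R\qquad(y\in\mathbb R,\ R\ge2). \tag{9}$$

**The instance.** Let $\mathcal G$ be a graph on $n$ vertices with adjacency matrix $A_{\mathcal G}$ and independence number $\iota$, and let $1\le k<n$. Deciding whether $\iota\le k$ is NP-hard. We may assume that $n$ is large, and all asymptotics below refer to $n\to\infty$.

Fix an integer $j>9/(2\omega)$ and put $d=n^{2j}$. Let $\eta=1/n$ for the first claim of the theorem, and $\eta=n^{4-j}$ for the second. In both cases $\eta\le1/n$ and $\tau:=\eta/(2n^3)\ge1/d$. Let $M$ be block diagonal with $d/n$ copies of
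$$\frac{\eta}{n^2}\Big((k+\tfrac12)(I+A_{\mathcal G})-\mathbf 1\mathbf 1^\top\Big).$$
Then $\|M\|\le\eta$. The Motzkin–Straus theorem [20] says that $y^\top(I+A_{\mathcal G})y\ge(\mathbf 1^\top y)^2/\iota$ for all $y\ge0$. There are two cases.

- If $\iota\le k$, then $y^\top My\ge\tau|y|^2$ for all $y\ge0$.
- If $\iota>k$, each block supports a unit vector $y\ge0$ with $y^\top My\le-\tau$. Take the normalized indicator of an independent set of size $k+1$.

Define
$$S=(I-M)/\alpha,\qquad H=S^{-1},\qquad Q=H-I,\qquad R=d^4 .$$
Then $Q\succeq\frac{\beta-\eta}{1+\eta}I\succeq\frac\beta2I$. Use the prior $N(-RQ^{-1}H\mathbf 1,\,Q^{-1})$, with the $d$ coordinate vectors as covariates. These data are rational and computable in polynomial time. By (2),
$$K=1+\|Q^{-1}\|\le\frac{\alpha}{\beta-\eta}=K_\alpha+O(\eta).$$
This meets the restriction on $K$ in both claims, because $n^{4-j}=d^{-1/2+2/j}$ and $2/j<\omega$. The posterior is
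$$p=\frac{g\,w}{\mathbb E_gw},\qquad g=N(-R\mathbf 1,S),\qquad w(x)=\prod_{i=1}^dR\,e^{\psi(x_i)} .$$

We will read the answer from the statistic
$$J(\Lambda)=\tfrac12\big(\mathrm{tr}(S\Lambda)-d-\log\det(S\Lambda)\big).$$

**Lemma D.1.**

1. *For every Gaussian, $D(m,\Lambda)\ge J(\Lambda)-o(1)$, uniformly in $(m,\Lambda)$.*
2. *If $\iota\le k$, then $D(g)=o(1)$.*
3. *If $\iota>k$ and $D(m,\Lambda)<\infty$, then $J(\Lambda)\ge d\eta^2/(16\beta^2n^7)$.*

*Proof.* Throughout, $Y=X+R\mathbf 1$.

*Part 1.* Under $p$, the potential of $Y$ is $U(y)=y^\top Hy/2-\sum_i\psi(y_i-R)$. It satisfies $\nabla^2U\succeq Q$ and $|\nabla U(0)|\le\sqrt d/R$. So $\mathbb E_p|Y|^4=O(d^2)$ by (4). Integration by parts and (9) give
$$\mathbb E_p[Y^\top HY]=d+\sum_i\mathbb E_p[Y_i\psi'(Y_i-R)]\le d+O(d^{3/2}/R)=d+o(1).$$
The weight $w$ is a positive mixture of the functions $e^{z\cdot x}$. Hence $p$ is a mixture of Gaussians with covariance $S$, and $\mathrm{Cov}_pX\succeq S$. For $q=q_{m,\Lambda}$, it follows that
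$$D(q)\ge\mathrm{KL}(p\|q)\ge\mathbb E_p\log\frac gq\ge\tfrac12\big(\mathrm{tr}(S\Lambda)-\mathbb E_p[Y^\top HY]-\log\det(S\Lambda)\big)\ge J(\Lambda)-o(1).$$

*Part 2.* We have $\beta D(g)=\log\mathbb E_gw^\alpha-\alpha\log\mathbb E_gw$. By Jensen's inequality and (8),
$$\log\mathbb E_gw\ge d\big(\log R+\psi(-R)\big)\ge-d/R^2 .$$
Under $g$, the variable $\xi=Y^\top HY$ is chi-squared with $d$ degrees of freedom, and $|Y|^2\le\xi$. On the event $\xi\le R$, (8) gives $w\le(1-R^{-1/2})^{-d}=1+o(1)$.

For the complementary event, Cauchy–Schwarz and the assumption $\iota\le k$ give
$$|Y_+|^4=(Y_+\cdot Y)^2\le(Y_+^\top SY_+)\,\xi\le\frac{1-\tau}\alpha|Y_+|^2\,\xi .$$
Since $|X_+|\le|Y_+|$, we obtain $w^\alpha\le(3R)^{\alpha d}e^{(1-\tau)\xi/2}$. Therefore
$$\mathbb E_g[w^\alpha;\xi>R]\le(3R)^{\alpha d}e^{-\tau R/4}\,\mathbb E e^{(1-\tau/2)\xi/2}=(3R)^{\alpha d}e^{-\tau R/4}(2/\tau)^{d/2}.$$
This is $o(1)$ because $\tau\ge1/d$ and $\tau R\ge d^3$. Hence $D(g)=o(1)$.

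*Part 3.* As $|x|\to\infty$,
$$\log p(x)=-\tfrac12\big(x^\top Hx-|x_+|^2\big)+o(|x|^2).$$
Finite divergence thus requires
$$\beta\,x^\top\Lambda x\le\alpha\big(x^\top Hx-|x_+|^2\big)\quad\text{for all }x, \tag{10}$$
since otherwise the integrand tends to infinity on an open cone.

In any block, take a unit vector $y\ge0$ with $y^\top My\le-\tau$. Put $s=y^\top Sy\ge(1+\tau)/\alpha$. For $x=Sy$, we have $x^\top Hx=s$ and $|x_+|\ge y\cdot x=s$. Let $\widetilde\Lambda=S^{1/2}\Lambda S^{1/2}$ and $u=S^{1/2}y/\sqrt s$. Then $u$ is a unit vector, and (10) gives
$$u^\top\widetilde\Lambda u\le\frac\alpha\beta(1-s)\le1-\frac\tau\beta .$$

The vectors $u$ from the $d/n$ blocks are orthonormal, because $S$ is block diagonal. The function $f(\lambda)=\lambda-1-\log\lambda$ is nonnegative and convex, and $f(\lambda)\ge(1-\lambda)^2/2$ on $(0,1]$. Hence
$$J(\Lambda)=\tfrac12\mathrm{tr}f(\widetilde\Lambda)\ge\tfrac12\sum_uf(u^\top\widetilde\Lambda u)\ge\frac dn\cdot\frac{\tau^2}{4\beta^2}=\frac{d\eta^2}{16\beta^2n^7}. \qquad∎$$

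*Proof of Theorem 4.9.* Let $\epsilon_0$ be the allowed error and let $\Delta=d\eta^2/(16\beta^2n^7)$. In the first claim, $\epsilon_0=d^{1-\omega}$ and $\Delta=d^{1-9/(2j)}/(16\beta^2)$. In the second, $\epsilon_0=1$ and $\Delta=n/(16\beta^2)$. In both, $\Delta/\epsilon_0\to\infty$.

The likelihood is bounded, so the prior has finite divergence and $D^*<\infty$. Any solution $(m,\Lambda)$ with error at most $\epsilon_0$ therefore has finite divergence. By Lemma D.1, it satisfies $J(\Lambda)\le\epsilon_0+o(1)$ if $\iota\le k$, and $J(\Lambda)\ge\Delta$ if $\iota>k$. Computing $J(\Lambda)$ to within $1$ takes polynomial time and decides which case holds.

The same lemma gives $D^*=o(1)$ in the first case and $D^*\ge\Delta-o(1)$ in the second. So an estimate of $D^*$ to within $\epsilon_0$ also decides whether $\iota\le k$. ∎
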